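\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A sharp regularity threshold for stiffness-based Braess--Sarazin relaxation in elliptic distributed control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stiffness-based Braess--Sarazin relaxation uses the five-point Laplacian as an approximate inverse of the mass matrix in a distributed control problem. Its smoothing factor is $\frac13$, whatever the diffusion coefficient in the state equation. In this work, we determine for which domains and coefficients the two-grid method actually converges, assuming exact Schur complement solves and Galerkin coarsening. With damping $\omega<1$, convergence for all large numbers of smoothing steps, uniformly in the grid size and the regularization parameter, holds if and only if the Bramble--Pasciak regularity condition holds with exponent $\frac12$. This includes the Poisson equation on nonconvex grid-aligned Lipschitz polygons. For a checkerboard coefficient, it includes exactly the contrasts up to $3+2\sqrt2$. Above this value, the convergence factor grows like an explicit negative power of the grid size, for every fixed regularization parameter and number of smoothing steps. Without damping, for an even number of steps and a fixed regularization parameter, the threshold moves to $7+4\sqrt3$.
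\end{abstract}

\section{Introduction}\label{sec:intro}

We study the distributed control problem
\begin{equation}\label{eq:control}
\min_{u,f}\ \frac12\|u-\hat u\|_{L^2(\Omega)}^2+\beta\|f\|_{L^2(\Omega)}^2
\end{equation}
on a polygon $\Omega\subset\mathbb R^2$, where the state $u$ and the control $f$ satisfy
\begin{equation}\label{eq:state}
-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\beta>0$, and $\kappa$ is measurable and bounded between two positive constants.

For $\kappa=1$, He \cite{He} proposed a Braess--Sarazin relaxation (BSR) \cite{BS} for the bilinear discretization of \eqref{eq:control}, with the five-point Laplacian in place of the inverse mass matrix. Local Fourier analysis (LFA) gives the optimal smoothing factor $\frac13$, and the computations in \cite{He} on the unit square agree with it for all tested $\beta$ and grid sizes $h$. The symbol of the state operator cancels in that analysis. LFA with frozen coefficients therefore gives the smoothing factor $\frac13$ for every $\Omega$ and $\kappa$, which suggests that the method extends to all of them.

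The theory of other smoothers points the same way. Convergence uniformly in $h$ and $\beta$ was proved under full elliptic regularity in \cite{SSZ,BLS}. The closest earlier result is that of Takacs and Zulehner \cite{TZ}, who need only partial regularity. These papers do not cover stiffness-based BSR. The later analysis of He and Liu \cite{HL} treats a finite difference variant by LFA. For positive definite problems, Bramble and Pasciak \cite{BP} work with a regularity condition of arbitrary exponent $s\in(0,1]$, a discrete counterpart of $H^{1+s}$ regularity. Decker, Mandel and Parter \cite{DMP} studied the converse question of deducing regularity from multigrid estimates.

In this work, we show that stiffness-based BSR requires a definite amount of regularity. Let $\rho_h$ be the spectral radius of the Galerkin two-grid method with $\nu$ exact BSR steps. The relaxation parameters are restricted only by \eqref{eq:param} below, which allows every choice with smoothing factor $\frac13$. We prove the following.
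\begin{itemize}
\item If the Bramble--Pasciak condition holds with $s=\frac12$, then $\rho_h=O(\nu^{-1/2})$ uniformly in $h$ and $\beta$. For damping $\omega<1$, the same condition is necessary for $\rho_h$ merely to be uniformly bounded for a single even $\nu$ (Theorem \ref{thm:main}).
\item For a $2\times2$ checkerboard of contrast $k>1$, put $\lambda=\frac4\pi\arctan k^{-1/2}$. The uniform bound holds for $k\le3+2\sqrt2\approx5.83$. For larger $k$, $\omega\ne1$, and any fixed $\beta$ and $\nu$, we have $\rho_h\asymp h^{4\lambda-2}\to\infty$ (Theorem \ref{thm:damped}).
\item For the checkerboard with $\omega=1$, even $\nu$ and fixed $\beta$, the threshold is $7+4\sqrt3\approx13.93$, and above it $\rho_h\asymp h^{6\lambda-2}$ (Theorem \ref{thm:undamped}).
\end{itemize}
The exponent $4\lambda-2$ has a simple origin. The product of the five-point Laplacian and the mass matrix has size $h^2$ on smooth functions, so the Schur complement solve amplifies a smooth constraint residual by $h^{-2}$. A coarse-grid solution violates the fine-grid state equation by $h^{2\lambda}$ in the relevant weak norm, and this defect enters the eigenvalue twice.

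Section \ref{sec:disc} describes the method, and Section \ref{sec:analysis} proves the convergence criterion. Section \ref{sec:model} applies it to polygons and checkerboards, and Section \ref{sec:concl} concludes.

\section{Discretization and relaxation}\label{sec:disc}

Let $\Omega$ be a Lipschitz polygon made of finitely many squares of a uniform grid, and refine this grid dyadically. Let $V_H\subset V_h\subset H_0^1(\Omega)$, $H=2h$, be the bilinear finite element spaces, with $V_H\neq\{0\}$. Put $a(u,v)=\int_\Omega\kappa\nabla u\cdot\nabla v$. With the mass matrix $M$ and the stiffness matrix $K$ of $a$, the optimality system for the control, state and multiplier has the matrix
\[
\mathcal L=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad
A=\begin{pmatrix}2\beta M&0\\0&M\end{pmatrix},\qquad B=\begin{pmatrix}-M&K\end{pmatrix}.
\]
Let $A_{fd}$ be the five-point Dirichlet Laplacian on the interior nodes, with diagonal $4/h^2$. Exact stiffness-based BSR \cite{He} has the error propagation $\mathcal S=I-\omega\mathcal K^{-1}\mathcal L$, where
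\[
\mathcal K=\begin{pmatrix}\alpha C_f&B^T\\B&0\end{pmatrix},\qquad
C_f^{-1}=\begin{pmatrix}\frac1{2\beta}A_{fd}&0\\0&A_{fd}\end{pmatrix}.
\]
Throughout, the parameters are fixed and satisfy
\begin{equation}\label{eq:param}
0<\omega<2,\qquad 0<\omega/\alpha\le\tfrac34 .
\end{equation}
The smoothing factor $\frac13$ is attained when $\omega/\alpha=\frac34$ and $|1-\omega|\le\frac13$. The choice for exact BSR in \cite{He} is $\alpha=1$, $\omega=\frac34$.

\begin{definition}
Let $\mathcal C$ be the error propagation of the Galerkin coarse-grid correction with bilinear interpolation. The two-grid convergence factor $\rho_h=\rho_h(\beta,\nu)$ is the spectral radius of $\mathcal S^{\nu_2}\mathcal C\mathcal S^{\nu_1}$, where $\nu=\nu_1+\nu_2\ge1$.
\end{definition}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, also for pairs of functions, and $\|v\|_a^2=a(v,v)$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, are independent of $h$, $\beta$ and $\nu$. Define $K_h$ on $V_h$ by $(K_hu,v)=a(u,v)$. Let $Q_h$ and $R_h$ be the $L^2$-orthogonal and $a$-orthogonal projections onto $V_h$. We use the standard estimates
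\[
\|K_h\|\lesssim h^{-2},\qquad \|v-Q_hv\|\lesssim h\|v\|_a,\qquad \|Q_hv\|_a\lesssim\|v\|_a\qquad(v\in H_0^1(\Omega)).
\]
Let $\Lambda$ be the operator on $V_h$ with matrix $A_{fd}M$. It is self-adjoint in $L^2$.

\begin{lemma}\label{lem:Lambda}
We have $\|\Lambda\|\le\frac94$ and $(\Lambda v,v)\asymp h^2\|v\|_a^2$ for $v\in V_h$.
\end{lemma}

\begin{proof}
The matrices $X=h^2A_{fd}$ and $Y=h^{-2}M$ are principal submatrices of Toeplitz operators with symbols $\ell=4-2\cos\theta_1-2\cos\theta_2\in[0,8]$ and $m=(2+\cos\theta_1)(2+\cos\theta_2)/9\ge\frac19$. Since $1-\ell/6\le m\le(1-\ell/12)^2\le1-\ell/9$,
\[
X/9\le I-Y\le X/6,\qquad I/9\le Y\le I .
\]
Thus $X^{1/2}YX^{1/2}\le X-X^2/9\le\frac94 I$, which is the first claim. Moreover, $YXY\asymp Y(I-Y)Y\asymp I-Y\asymp X$ as quadratic forms. For the nodal vector $\mathbf v$ of $v$, we have $(\Lambda v,v)=h^2\mathbf v^TYXY\mathbf v$ and $\mathbf v^TX\mathbf v\asymp\|v\|_a^2$.
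\end{proof}

Put $\varepsilon=\sqrt{2\beta}$. We take as unknowns $x=(\varepsilon f,u)\in V_h^2$ and the multiplier divided by $\varepsilon$, denoted by $y$. After multiplying the equations by $M^{-1}$ and rescaling them, we obtain
\[
\mathcal L=\begin{pmatrix}I&B^*\\B&0\end{pmatrix},\quad
\mathcal K=\begin{pmatrix}G^{-1}&B^*\\B&0\end{pmatrix},\quad
B=\begin{pmatrix}-I&\varepsilon K_h\end{pmatrix},\quad
G=\frac1\alpha\begin{pmatrix}\Lambda&0\\0&\Lambda\end{pmatrix}.
\]
This does not change $\rho_h$. The coarse operator $\mathcal L_H$ has the same form on $V_H^3$, and $\mathcal C=(\mathcal L^{-1}-\mathcal L_H^{-1}Q_H)\mathcal L$. By Lemma \ref{lem:Lambda} and \eqref{eq:param}, $G$ is positive definite with spectrum in $J=[0,1.9/\omega]$.

\section{Two-grid analysis}\label{sec:analysis}

\subsection{Representation of the two-grid operator}\label{sec:repr}

As in the analysis of constraint preconditioners \cite{KGW}, we split $V_h^2$ into the kernel of $B$ and its complement,
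\[
N_h=\{(\varepsilon K_hu,u):u\in V_h\},\qquad N_h^\perp=\{(-y,\varepsilon K_hy):y\in V_h\}.
\]
We write $x=n+r$ with $n\in N_h$ and $r\in N_h^\perp$. The coarse kernel $N_H=\{(\varepsilon K_Hu,u):u\in V_H\}$ is in general not contained in $N_h$. Let $P_h$ and $P_H$ be the orthogonal projections of $V_h^2$ onto $N_h$ and $N_H$. With the blocks $G_{ij}$ of $G$ on $N_h\oplus N_h^\perp$, put
\[
D=P_h-P_H,\qquad\Theta=G_{22}^{-1},\qquad F=-G_{12}\Theta,\qquad\Gamma=G_{11}-G_{12}\Theta G_{21},
\]
and $\|r\|_\Theta^2=(\Theta r,r)$. The spectrum of $\Gamma$ lies in $J$. Finally, define the polynomials
\[
p(t)=(1-\omega t)^\nu,\quad q_0(t)=p(t)-p(1),\quad q_1(t)=\frac{q_0(t)}{t-1},\quad q_2(t)=\frac{q_1(t)-p'(1)}{t-1}.
\]

\begin{lemma}\label{lem:repr}
We have $|\rho_h-\rho(DW)|\le|1-\omega|^\nu$, where, on $N_h\oplus N_h^\perp$,
\[
W=\begin{pmatrix}q_0(\Gamma)&-q_1(\Gamma)F\\-F^*q_1(\Gamma)&F^*q_2(\Gamma)F+p'(1)(I-\Theta)\end{pmatrix}.
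\]
\end{lemma}

\begin{proof}
Represent $z=(x,y)$ by $(r,n,\eta)$, where $\eta=B^*y\in N_h^\perp$. The equation $\mathcal Kz'=\mathcal Lz$ says that $r'=r$ and $n'+r=G(n+r+\eta-\eta')$. Solving it gives
\[
\mathcal K^{-1}\mathcal L-I=\begin{pmatrix}0&0&0\\-F&\Gamma-I&0\\I-\Theta&-F^*&0\end{pmatrix}.
\]
Expanding $q_0$ in powers of $t-1$, we find that $q_0(\mathcal K^{-1}\mathcal L)z$ has the coordinates
\[
0,\qquad q_0(\Gamma)n-q_1(\Gamma)Fr,\qquad -F^*q_1(\Gamma)n+F^*q_2(\Gamma)Fr+p'(1)(I-\Theta)r .
\]
Hence $\mathcal L\,q_0(\mathcal K^{-1}\mathcal L)(x,y)=(Wx,0)$. The leading blocks of $\mathcal L^{-1}$ and $\mathcal L_H^{-1}Q_H$ are $P_h$ and $P_H$. So $\mathcal Cq_0(\mathcal K^{-1}\mathcal L)$ is block triangular with diagonal blocks $DW$ and $0$.

This operator and $\mathcal C\mathcal S^\nu$ both map into the range of the projection $\mathcal C$, and on that range they differ by $p(1)I$. Since $\rho_h=\rho(\mathcal C\mathcal S^\nu)$, the claim follows.
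\end{proof}

We estimate $\rho(DW)$ by three numbers:
\[
d=\|DG^{-1/2}\|,\qquad \delta=\max_{x\in N_H,\ \|x\|=1}\|r\|_\Theta,\qquad \gamma=\|G_{12}\Theta^{1/2}\| .
\]
Call $\eta\in N_h^\perp$ \emph{normalized} if $(G\eta,\eta)=1$. Then $\delta$ is the maximum of $\|P_H\eta\|$, and $\gamma$ is the maximum of $\|P_hG\eta\|$, over normalized $\eta$. In particular,
\begin{equation}\label{eq:basic}
\delta\le d,\qquad\gamma\le\|G\|^{1/2},\qquad\|Fr\|\le\gamma\|r\|_\Theta,\qquad\|r\|\le\|G\|^{1/2}\|r\|_\Theta .
\end{equation}
The upper bound combines a smoothing property with an approximation property, as in \cite{BS}, but in a norm that depends on $\nu$.

\begin{lemma}\label{lem:upper}
We have $\rho(DW)\le C(d/\sqrt\nu+d^2/\nu)$, where $C$ depends only on $\omega$.
\end{lemma}

\begin{proof}
Let $G_\nu=G+P_h/\nu$ and $\hat n=n+Fr$. Block elimination gives
\[
(G_\nu^{-1}x,x)=((\Gamma+1/\nu)^{-1}\hat n,\hat n)+\|r\|_\Theta^2 .
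\]
Substituting $n=\hat n-Fr$ gives
\begin{align*}
(Wx,x)={}&(q_0(\Gamma)\hat n,\hat n)-2(\Gamma q_1(\Gamma)\hat n,Fr)\\
&+\big([\Gamma^2q_2(\Gamma)+p'(1)(I+\Gamma)]Fr,Fr\big)+p'(1)(\|r\|^2-\|r\|_\Theta^2).
\end{align*}
For $t\in J$,
\[
(t+1/\nu)|q_0(t)|+t|q_1(t)|+t^2|q_2(t)|+|p'(1)|\le C/\nu .
\]
Indeed, $p$, $p'$ and $p''$ are exponentially small in $\nu$ on $[\frac12,\max\{1,1.9/\omega\}]$, which settles $t\ge\frac12$ by Taylor's formula. For $t\le\frac12$, use $|t-1|\ge\frac12$, $|p(t)|\le1$ and $t|p(t)|\le C/\nu$. With \eqref{eq:basic}, we obtain $\|G_\nu^{1/2}WG_\nu^{1/2}\|\le C/\nu$.

On the other hand, for $g\in V_h^2$,
\[
|(Dg,g)|=\big|\|P_hg\|^2-\|P_Hg\|^2\big|\le\|Dg\|(2\|P_hg\|+\|Dg\|)\le(d\sqrt\nu+d^2)(G_\nu g,g).
\]
So $\|G_\nu^{-1/2}DG_\nu^{-1/2}\|\le d\sqrt\nu+d^2$. Multiplying the two bounds proves the lemma.
\end{proof}

Both $D$ and $W$ may be indefinite, so a large norm need not produce a large eigenvalue. The lower bound uses an inertia count instead.

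\begin{lemma}\label{lem:lower}
Suppose that either {\rm(a)} $\omega<1$ and $\nu$ is even, or {\rm(b)} $\omega\ne1$ and $\gamma^2\max_J|q_2|\le|p'(1)|/2$. Then
\[
\rho(DW)\ge\tfrac14|p'(1)|\,\delta^2-C_\nu ,
\]
where $C_\nu$ depends only on $\nu$ and $\omega$.
\end{lemma}

\begin{proof}
Let $b=|p'(1)|>0$ and $\sigma=-p'(1)/b$. In both cases, $\sigma W_{22}\ge\frac b2\Theta-bI$. In case (a) this holds because $\sigma=1$ and $q_2\ge0$ by the convexity of $p$. In case (b) it follows from \eqref{eq:basic}. Young's inequality for the off-diagonal blocks now gives a constant $c_0=c_0(\nu,\omega)>0$ such that
\begin{equation}\label{eq:garding}
\sigma(Wx,x)\ge\tfrac b4\|r\|_\Theta^2-c_0\|x\|^2\qquad(x\in V_h^2).
\end{equation}
For $\mu>0$, consider the quadratic form
\[
\Phi_\mu(n,w)=\mu(\|n\|^2-\|w\|^2)+\sigma(W(n-w),n-w)\quad\text{on }N_h\times N_H .
\]
If $(n,w)\ne0$ lies in its kernel, then $\mu n=-\sigma P_hW(n-w)$ and $\mu w=-\sigma P_HW(n-w)$. Hence $n-w$ is nonzero and is an eigenvector of $DW$ with eigenvalue $-\sigma\mu$. The inertia of $\Phi_\mu$ is therefore constant for $\mu>\rho(DW)$. Letting $\mu\to\infty$ shows that its positive index there is $\dim N_h$.

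Let $x_*\in N_H$ attain $\delta$. For $w\in\operatorname{span}\{x_*\}$, \eqref{eq:garding} gives
\[
\Phi_\mu(n,w)\ge(\mu-2c_0)\|n\|^2+(\tfrac b4\delta^2-2c_0-\mu)\|w\|^2 .
\]
The positive index thus exceeds $\dim N_h$ whenever $2c_0<\mu<\frac b4\delta^2-2c_0$. Whether or not this interval is empty, $\rho(DW)\ge\frac b4\delta^2-4c_0$.
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{definition}
The regularity constant on the grid of size $h$ is
\[
\chi_h=\max_{0\ne v\in V_h}\frac{\|v-R_Hv\|_a^2}{h\,\|K_hv\|\,\|v\|_a}.
\]
\end{definition}

The condition $\sup_h\chi_h<\infty$ is the regularity and approximation assumption of \cite{BP} with exponent $\frac12$. It involves only the state equation.

\begin{lemma}\label{lem:d}
For every $\beta>0$, we have $d\lesssim1+\chi_h$.
\end{lemma}

\begin{proof}
Let $T_h=(I+i\varepsilon K_h)^{-1}$, $T_H=(I+i\varepsilon K_H)^{-1}Q_H$ and $Z=T_h-T_H$. The projection onto the graph $N_h$ is
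\begin{equation}\label{eq:graph}
P_h=\begin{pmatrix}I-\operatorname{Re}T_h&-\operatorname{Im}T_h\\-\operatorname{Im}T_h&\operatorname{Re}T_h\end{pmatrix}.
\end{equation}
The same formula gives $P_H$, with $Q_H$ and $T_H$ in place of $I$ and $T_h$. By Lemma \ref{lem:Lambda} and the estimate for $I-Q_H$, it suffices to prove $\|Zg\|\lesssim(1+\chi_h)h\|g\|_a$ for $g\in V_h$.

The complex bilinear form $b(u,v)=(u,v)+i\varepsilon a(u,v)$ is bounded in the norm $\|v\|_\varepsilon^2=\|v\|^2+\varepsilon\|v\|_a^2$, and $|b(v,\bar v)|\ge\|v\|_\varepsilon^2/\sqrt2$. The function $T_Hg$ is the Galerkin approximation of $T_hg$ for this form. C\'ea's lemma gives
\[
\|Zg\|_\varepsilon\lesssim\|(I-Q_H)(I-R_H)T_hg\|_\varepsilon\lesssim(h+\sqrt\varepsilon)\|(I-R_H)T_hg\|_a .
\]
If $\varepsilon\le h^2$, we are done, since $\|T_hg\|_a\le\|g\|_a$.

Let $\varepsilon>h^2$ and $\varphi\in V_h$. The inequality defining $\chi_h$ extends to complex $v$ by the Cauchy--Schwarz inequality. With the spectral theorem for $K_h$, it gives
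\[
\|(I-R_H)T_hg\|_a^2\le\chi_hh\varepsilon^{-1/2}\|g\|_a^2,\qquad
\|(I-R_H)T_h\varphi\|_a^2\le\chi_hh\varepsilon^{-3/2}\|\varphi\|^2 .
\]
By Galerkin orthogonality, $|(Zg,\varphi)|=|b(Zg,Z\varphi)|\le\|Zg\|_\varepsilon\|Z\varphi\|_\varepsilon\lesssim\chi_hh\|g\|_a\|\varphi\|$.
\end{proof}

\begin{lemma}\label{lem:delta}
For $v\in V_h$ and $\psi=v+\varepsilon K_hv$,
\begin{equation}\label{eq:test}
\varepsilon\|v-R_Hv\|_a^2\lesssim h\,(\delta\|\psi\|+h\|\psi\|_a)\,\|\psi\|_a .
\end{equation}
Consequently, $\chi_h\lesssim1+\sup_{\beta>0}\delta$.
\end{lemma}

\begin{proof}
Put $u_H=(I+\varepsilon K_H)^{-1}Q_H\psi$. This is the orthogonal projection of $v$ onto $V_H$ for the norm $\|\cdot\|_\varepsilon$. Let $x=(\varepsilon K_Hu_H,u_H)\in N_H$ and $\eta=(-v,\varepsilon K_hv)\in N_h^\perp$. Then $\|x\|\le\|\psi\|$ and $\|G^{1/2}\eta\|\lesssim h\|\psi\|_a$, so $|(x,\eta)|\lesssim\delta h\|\psi\|\|\psi\|_a$. Since $\|v\|_\varepsilon^2=(\psi,v)$, we also have
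\[
(x,\eta)=(u_H,v)+\varepsilon a(u_H,v)-(Q_H\psi,v)=-\|v-u_H\|_\varepsilon^2+(\psi-Q_H\psi,v-Q_Hv).
\]
The last term is $O(h^2\|\psi\|_a^2)$, and $\|v-u_H\|_\varepsilon^2\ge\varepsilon\|v-R_Hv\|_a^2$. This proves \eqref{eq:test}.

Let $\bar\delta=\sup_\beta\delta$. Write $v=\sum_{j\in\mathbb Z}v_j$, where $v_j$ belongs to the spectral subspace of $K_h$ for $(4^{j-1},4^j]$. Only indices with $2^jh\lesssim1$ occur. Applying \eqref{eq:test} to $v_j$ with $\varepsilon=4^{-j}$ gives $\|v_j-R_Hv_j\|_a^2\lesssim(1+\bar\delta)2^jh\|v_j\|_a^2$. Therefore
\[
\|v-R_Hv\|_a\lesssim\sqrt{(1+\bar\delta)h}\,\sum_j2^{j/2}\min\{\|v\|_a,2^{1-j}\|K_hv\|\}
\lesssim\sqrt{(1+\bar\delta)h\|K_hv\|\|v\|_a}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For all $h$, $\beta>0$ and $\nu\ge1$,
\begin{equation}\label{eq:main}
\rho_h\le|1-\omega|^\nu+C\left(\frac{1+\chi_h}{\sqrt\nu}+\frac{(1+\chi_h)^2}{\nu}\right).
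\end{equation}
If $\omega<1$ and $\nu$ is even, then $1+\sup_\beta\rho_h\asymp1+\chi_h^2$, with constants depending on $\nu$. Thus, for $\omega<1$, the following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $\sup_h\chi_h<\infty$;
\item[{\rm(ii)}] $\sup_{h,\beta}\rho_h=O(\nu^{-1/2})$ as $\nu\to\infty$;
\item[{\rm(iii)}] $\sup_{h,\beta}\rho_h<\infty$ for some even $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:repr}, \ref{lem:upper} and \ref{lem:d} give \eqref{eq:main}. Lemmas \ref{lem:repr}, \ref{lem:lower}(a) and \ref{lem:delta} give the matching lower bound. These bounds show that (i) implies (ii) and that (iii) implies (i). Clearly (ii) implies (iii).
\end{proof}

\section{Model problems}\label{sec:model}

\subsection{The Poisson equation on polygons}

\begin{lemma}\label{lem:reg}
Let $0<s\le1$. Suppose that for all $h$ and $f\in L^2(\Omega)$, the solution of \eqref{eq:state} satisfies
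\begin{equation}\label{eq:reg}
\|u-R_Hu\|_a\lesssim(h\|f\|)^s\|u\|_a^{1-s}+h\|f\| .
\end{equation}
Then $\chi_h\lesssim1+h^{2s-1}$.
\end{lemma}

\begin{proof}
Given $0\ne v\in V_h$, take $f=K_hv$. Then $v=R_hu$ and $\|v-R_Hv\|_a\le\|u-R_Hu\|_a$. Also $\|u\|_a^2=a(v,Q_hu)$, so $\|u\|_a\lesssim\|v\|_a$. The quotient defining $\chi_h$ is thus $O(t^{2s-1}+t)$, where $t=h\|K_hv\|/\|v\|_a$ satisfies $h\lesssim t\lesssim1$.
\end{proof}

\begin{corollary}
If $\kappa=1$, then $\rho_h\lesssim\nu^{-1/2}$ uniformly in $h$ and $\beta$ on every polygon of Section \ref{sec:disc}, convex or not.
\end{corollary}

\begin{proof}
The interior angles are at most $3\pi/2$. The shift theorem \cite{Dauge} therefore gives $\|u\|_{H^{1+s}}\lesssim\|f\|_{H^{s-1}}$ for $\frac12<s<\frac23$. Since $\|f\|_{H^{s-1}}\lesssim\|f\|^s\|f\|_{H^{-1}}^{1-s}$, \eqref{eq:reg} holds with $s=\frac35$. Apply Lemma \ref{lem:reg} and \eqref{eq:main}.
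\end{proof}

\subsection{A checkerboard coefficient}

Let $\Omega=(-1,1)^2$, with grid sizes $1,\frac12,\frac14,\dots$. Let $\kappa=k>1$ in the first and third quadrants and $\kappa=1$ in the others, and put
\[
\lambda=\frac4\pi\arctan\frac1{\sqrt k}\in(0,1).
\]
This exponent decreases with $k$. It equals $\frac12$ at $k=3+2\sqrt2$ and $\frac13$ at $k=7+4\sqrt3$.

We use Kellogg's decomposition \cite{Kellogg}; see also \cite{Petzoldt}. There is a function $u_\lambda$, homogeneous of degree $\lambda$ and not identically zero in any quadrant, with $\nabla\cdot(\kappa\nabla u_\lambda)=0$. Let $\zeta$ be a smooth radial cutoff, supported in $\Omega$ and equal to $1$ on the disc of radius $\frac12$. For $f\in L^2(\Omega)$, the solution of \eqref{eq:state} is
\[
u=c(f)\,\zeta u_\lambda+u_{\rm reg},\qquad |c(f)|+\sum_{\text{quadrants }Q}\|u_{\rm reg}\|_{H^2(Q)}\lesssim\|f\| .
\]
The linear functional $c$ is nonzero, as the example $u=\zeta u_\lambda$ shows. Nodal interpolation gives
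\begin{equation}\label{eq:err}
\|u-R_hu\|_a\lesssim|c(f)|h^\lambda+h\|f\|\lesssim h^\lambda\|f\| .
\end{equation}

For $0<t\le\frac14$, define the seminorm $\osc_t(v)=\min_q\|\nabla(v-q)\|_{L^2((0,t)^2)}$, where $q$ ranges over bilinear polynomials. By scaling, $\osc_t(u_\lambda)=c_1t^\lambda$ with $c_1>0$. By Poincar\'e's inequality, $\osc_t(u_{\rm reg})\lesssim t\|f\|$. With \eqref{eq:err}, this yields
\begin{align}
\osc_t(u)&\ge c_1|c(f)|t^\lambda-Ct\|f\|,\label{eq:osc}\\
\osc_t(v)&\ge c_1|c(f)|t^\lambda-C(t+h^\lambda)\|f\|\qquad(v=R_hu\text{ or }v=R_Hu).\label{eq:osch}
\end{align}
In \eqref{eq:osc}, take $t$ to be a small fixed multiple of $\|u\|_a/\|f\|$. This gives $|c(f)|\lesssim\|f\|^\lambda\|u\|_a^{1-\lambda}$, so \eqref{eq:reg} holds with $s=\lambda$. By \eqref{eq:basic} and Lemmas \ref{lem:d} and \ref{lem:reg},
\begin{equation}\label{eq:chi}
\delta\lesssim1+\chi_h\lesssim1+h^{2\lambda-1}.
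\end{equation}
In the next two lemmas, $\beta$ is fixed and the constants may depend on it.

\begin{lemma}\label{lem:deltalow}
For all sufficiently small $h$, we have $\delta\gtrsim h^{2\lambda-1}$.
\end{lemma}

\begin{proof}
Let $t=LH$ with an integer $L\ge2$. We first show that every $w\in V_H$ satisfies
\begin{equation}\label{eq:local}
\osc_t(w)\le C_L\max_\varphi\frac{(\nabla w,\nabla\varphi)}{\|\nabla\varphi\|},
\end{equation}
where $0\ne\varphi\in V_h$ is supported in $[0,t]^2$. By scaling and finite dimensionality, it suffices to show that $w$ is a single bilinear polynomial on $[0,t]^2$ when the right side vanishes.

Scale a patch of $2\times2$ coarse squares to $[-1,1]^2$. Up to a bilinear polynomial,
\[
w=(a_1+b_1\xi_2)|\xi_1|+(a_2+b_2\xi_1)|\xi_2|+e|\xi_1\xi_2| .
\]
Testing with the fine hat functions at $(0,\pm\frac12)$ and $(\pm\frac12,0)$ gives $a_j\pm b_j/2+e/2=0$ for $j=1,2$. The fine hat function at the origin gives $a_1+a_2+e/3=0$. Hence all five coefficients vanish. Since the patches overlap, \eqref{eq:local} follows.

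By density, we can fix $f\in H_0^1(\Omega)$ with $c(f)\ne0$. By \eqref{eq:osch}, we can fix $L$ so that $\osc_t(R_Hu)\ge h^\lambda$ for all small $h$. For $\varphi$ as above,
\[
k(\nabla R_Hu,\nabla\varphi)=a(R_Hu-R_hu,\varphi)+(f,\varphi),\qquad|(f,\varphi)|\lesssim t\|\nabla\varphi\| .
\]
Thus \eqref{eq:local} gives $\|R_hu-R_Hu\|_a\gtrsim h^\lambda$ for small $h$. Now apply \eqref{eq:test} to $v=R_hu$. The function $\psi=R_hu+\varepsilon Q_hf$ is bounded in $H_0^1(\Omega)$, so $h^{2\lambda}\lesssim h(\delta+h)$. Since $\lambda<1$, the lemma follows.
\end{proof}

Let $-\Delta_h$ denote the operator $K_h$ for $\kappa=1$. On the square, the discrete sine basis diagonalizes both $\Delta_h$ and $\Lambda$. Lemma \ref{lem:Lambda} therefore gives
\begin{equation}\label{eq:sine}
\|\Lambda v\|\asymp h^2\|\Delta_hv\|\qquad(v\in V_h).
\end{equation}

\begin{lemma}\label{lem:gamma}
Let $s=\min\{\lambda,\frac25\}$. Every normalized $\eta=(-y,\varepsilon K_hy)$ satisfies
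\[
\|K_hy\|\lesssim h^{-1},\qquad\|P_hG\eta+\alpha^{-1}(\Lambda y,0)\|\lesssim h,\qquad\|\Lambda y\|\lesssim h^s .
\]
In particular, $\gamma\lesssim h^s$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:Lambda} gives $\|K_hy\|\lesssim\|K_hy\|_a\lesssim h^{-1}$. It also gives $\|T_h\Lambda^{1/2}\|=\|\Lambda^{1/2}T_h^*\|\lesssim h$, so the second estimate follows from \eqref{eq:graph}.

For the third, we use the usual strengthened Cauchy--Schwarz argument. Let $h_j=2^{-j}\ge h$ and write $y=\sum_{j\ge0}y_j$, with $y_0=R_{h_0}y$ and $y_j=(R_{h_j}-R_{h_{j-1}})y$. By \eqref{eq:err} with $f=K_hy$, we have $\|y_j\|_a\lesssim h_j^\lambda h^{-1}$. The function $y_j$ is harmonic on each square of side $h_j$. Integration by parts on these squares and the inverse trace inequalities give
\[
|(\nabla y_j,\nabla\varphi)|\lesssim(hh_j)^{-1/2}\|y_j\|_a\|\varphi\|\qquad(\varphi\in V_h).
\]
By \eqref{eq:sine}, $\|\Lambda y\|\lesssim\sum_j(h/h_j)^{1/2}h_j^s\lesssim h^s$, because $s<\frac12$.
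\end{proof}

\begin{theorem}\label{thm:damped}
Consider the checkerboard of contrast $k>1$.
\begin{enumerate}
\item[{\rm(i)}] If $k\le3+2\sqrt2$, then $\rho_h\lesssim\nu^{-1/2}$ uniformly in $h$ and $\beta$.
\item[{\rm(ii)}] If $k>3+2\sqrt2$ and $\omega\ne1$, then for every $\beta>0$ and $\nu\ge1$,
\[
\rho_h\asymp h^{4\lambda-2}\longrightarrow\infty\qquad(h\to0),
\]
with constants depending on $\beta$ and $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) and the upper bound in (ii) follow from \eqref{eq:main} and \eqref{eq:chi}. By Lemma \ref{lem:gamma}, condition (b) of Lemma \ref{lem:lower} holds for small $h$. Lemmas \ref{lem:repr}, \ref{lem:lower} and \ref{lem:deltalow} then give the lower bound.
\end{proof}

For example, with $k=100$ and the parameters of \cite{He}, the two-grid factor grows roughly like $h^{-1.49}$ for any fixed number of smoothing steps.

The term $p'(1)\Theta$ that causes this growth vanishes when $\omega=1$ and $\nu\ge2$. The choice $\omega=1$, $\alpha=\frac43$ still has smoothing factor $\frac13$, so it is a natural remedy. However, it only moves the threshold.

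\begin{theorem}\label{thm:undamped}
Consider the checkerboard with $\omega=1$, and fix $\beta>0$ and an even $\nu$.
\begin{enumerate}
\item[{\rm(i)}] If $k<7+4\sqrt3$, then $\limsup_{h\to0}\rho_h\le C/\nu$, with $C$ independent of $\beta$ and $\nu$.
\item[{\rm(ii)}] If $k>7+4\sqrt3$, then $\rho_h\asymp h^{6\lambda-2}\to\infty$ as $h\to0$, with constants depending on $\beta$ and $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\nu=2m+2$. Then $W=U^*U$, where $Ux=(I-\Gamma)^{m+1}n+(I-\Gamma)^mFr\in N_h$. By Lemma \ref{lem:repr},
\begin{equation}\label{eq:U}
\rho_h=\|UDU^*\|=\|(I-\Gamma)^\nu-UP_HU^*\| .
\end{equation}
We have $\|I-\Gamma\|\le1$ and $DF^*=-P_HF^*$, and \eqref{eq:basic} gives $\|P_HF^*\|\le\gamma\delta$.

(i) Here $\lambda>\frac13$, so $\gamma\delta\to0$ by \eqref{eq:chi} and Lemma \ref{lem:gamma}. Hence $UDU^*$ differs in norm by $o(1)$ from $(I-\Gamma)^{m+1}P_hD(I-\Gamma)^{m+1}$.

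For $n=(n_1,n_2)\in N_h$, we have $(Dn,n)=\operatorname{dist}(n,N_H)^2$ and $(Q_Hn_1,R_Hn_2)\in N_H$. Lemma \ref{lem:Lambda}, \eqref{eq:err} and $G_{11}\le\Gamma+\gamma^2I$ give
\[
0\le(Dn,n)\le Ch^2\|n_1\|_a^2+o(1)\|n\|^2\le C'(\Gamma n,n)+o(1)\|n\|^2,
\]
with $C'$ independent of $\beta$ and $\nu$. Thus $\limsup_{h\to0}\rho_h\le C'\max_{t\in J}t(1-t)^\nu=O(1/\nu)$.

(ii) Here $\lambda<\frac13$, so $\delta\asymp h^{2\lambda-1}$ and $\gamma\lesssim h^\lambda$. By \eqref{eq:U}, $\rho_h\le1+(1+\gamma\delta)^2\lesssim h^{6\lambda-2}$.

For the lower bound, let the unit vector $x=(\varepsilon K_Hu_H,u_H)\in N_H$ attain $\delta$. Put $\eta=\Theta r/\delta=(-y,\varepsilon K_hy)$ and $f=K_hy$. Then $\eta$ is normalized, $(x,\eta)=\delta$, and $Fr=-\delta w$ with $w=P_hG\eta$. We have $\rho_h\ge\|Ux\|^2-1$ and $\|Ux\|\ge\delta\|(I-\Gamma)^mw\|-1$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
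\|(I-\Gamma)^mw\|\gtrsim h^\lambda .
\end{equation}

First, $y$ has a large singular coefficient. Put $u_h=K_h^{-1}K_Hu_H$, so that $R_Hu_h=u_H$ and $\|K_hu_h\|\lesssim1$. By \eqref{eq:err} and $\|f\|\lesssim h^{-1}$,
\[
h^{2\lambda-1}\lesssim(x,\eta)=-\varepsilon a(u_h-R_Hu_h,\,y-R_Hy)\lesssim h^\lambda(|c(f)|h^\lambda+1).
\]
Thus $|c(f)|\gtrsim h^{-1}$.

Next, split $y=y_-+y_+$ according to whether the eigenvalues of $\Lambda$ are at most $\alpha/2$ or exceed $\alpha/2$. Lemmas \ref{lem:Lambda} and \ref{lem:gamma} give $\|y_+\|_a\lesssim h^{-1}\|\Lambda y\|\lesssim h^{\lambda-1}$. The function $y_-$ is the Galerkin solution of the Poisson problem with data $-\Delta_hy_-$. So $H^2$ regularity on the square and \eqref{eq:sine} give $\osc_t(y_-)\lesssim th^{-2}\|\Lambda y_-\|$ for $t\ge h$. With $t=Lh$, \eqref{eq:osch} now yields
\[
L\|\Lambda y_-\|\ge h^\lambda\big(c_2L^\lambda-C-CLh^{1-\lambda}\big),
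\]
where $c_2>0$ and $C$ are independent of $L$ and $h$. Fixing a large $L$, we obtain for small $h$
\[
\|(I-\Lambda/\alpha)^m\Lambda y\|\ge2^{-m}\|\Lambda y_-\|\gtrsim h^\lambda .
\]
By Lemma \ref{lem:gamma}, it follows that $\|(I-G)^mw\|\gtrsim h^\lambda$.

Finally, on $N_h$ the difference $G-\Gamma=G_{12}\Theta G_{21}+G_{21}$ has norm $O(\gamma)$, and $\|w\|\le\gamma$. Telescoping gives $\|(I-G)^mw-(I-\Gamma)^mw\|\lesssim\gamma^2\lesssim h^{2\lambda}$. This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The regularity requirement disappears if the stencil is shifted. Replace $A_{fd}$ by $A_{fd}+\tau h^{-2}I$ with a fixed $0<\tau\le\frac12$. The proof of Lemma \ref{lem:Lambda} then gives $\tau/9\le\Lambda\le(9+\tau)^2/36$, so the spectrum of $G$ remains in $J$ and Section \ref{sec:repr} applies unchanged. Since $\|D\|\le1$, we have $d^2\le9\alpha/\tau$. Lemmas \ref{lem:repr} and \ref{lem:upper} give $\rho_h\le C\nu^{-1/2}$, with $C$ depending only on $\tau$, $\alpha$ and $\omega$.
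\end{remark}

\section{Conclusion}\label{sec:concl}

We have determined how far the two-grid convergence of exact stiffness-based BSR extends beyond the Poisson equation on a square. For $\omega<1$, the Bramble--Pasciak condition with exponent $\frac12$ is necessary and sufficient for uniform convergence with all large numbers of smoothing steps. For a checkerboard, the critical contrast is $3+2\sqrt2$. It becomes $7+4\sqrt3$ for $\omega=1$, even $\nu$ and fixed $\beta$. The smoothing factor detects neither threshold, and a shift of the five-point stencil removes both.

For $\omega=1$, we have not decided the contrast $7+4\sqrt3$ itself, or odd $\nu$ above the contrast $3+2\sqrt2$. Multilevel cycles and inexact Schur complement solves are also outside this analysis.

\begin{thebibliography}{99}
\bibitem{BS} D. Braess and R. Sarazin, \emph{An efficient smoother for the Stokes problem}, Appl. Numer. Math., 23 (1997), pp. 3--19.
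\bibitem{BP} J. H. Bramble and J. E. Pasciak, \emph{New convergence estimates for multigrid algorithms}, Math. Comp., 49 (1987), pp. 311--329.
\bibitem{BLS} S. C. Brenner, S. Liu and L.-Y. Sung, \emph{Multigrid methods for saddle point problems: Karush--Kuhn--Tucker systems}, arXiv:1811.12434.
\bibitem{Dauge} M. Dauge, \emph{Elliptic Boundary Value Problems on Corner Domains}, Lecture Notes in Math. 1341, Springer, 1988.
\bibitem{DMP} N. Decker, J. Mandel and S. Parter, \emph{On the role of regularity in multigrid methods}, in Multigrid Methods, S. McCormick, ed., Marcel Dekker, 1988.
\bibitem{He} Y. He, \emph{A novel multigrid method for elliptic distributed control problems}, arXiv:2111.15088.
\bibitem{HL} Y. He and J. Liu, \emph{Smoothing analysis of two robust multigrid methods for elliptic optimal control problems}, arXiv:2203.13066.
\bibitem{KGW} C. Keller, N. I. M. Gould and A. J. Wathen, \emph{Constraint preconditioning for indefinite linear systems}, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1300--1317.
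\bibitem{Kellogg} R. B. Kellogg, \emph{On the Poisson equation with intersecting interfaces}, Applicable Anal., 4 (1974/75), pp. 101--129.
\bibitem{Petzoldt} M. Petzoldt, \emph{Regularity results for Laplace interface problems in two dimensions}, Z. Anal. Anwendungen, 20 (2001), pp. 431--455.
\bibitem{SSZ} J. Sch\"oberl, R. Simon and W. Zulehner, \emph{A robust multigrid method for elliptic optimal control problems}, SIAM J. Numer. Anal., 49 (2011), pp. 1482--1503.
\bibitem{TZ} S. Takacs and W. Zulehner, \emph{Convergence analysis of all-at-once multigrid methods for elliptic control problems under partial elliptic regularity}, SIAM J. Numer. Anal., 51 (2013), pp. 1853--1874.
\end{thebibliography}

\end{document}
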